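# The replica-symmetric formula for Gaussian latent variable models with independent inputs, under a fourth-moment condition on the kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Bayesian inference of a Gaussian process from $N$ labelled, independent and identically distributed inputs, in a matched teacher–student scenario. The kernel has a diagonal bounded above and below. It is the sum of an arbitrary part of rank $o(N)$ and a part $k_1$ with eigenvalues $O(1/N)$. We prove that the mutual information is given by a replica-symmetric formula as soon as $N\,\mathbb E\,k_1(x,x')^4\to0$ for two independent inputs. Nothing else is assumed about the input distribution. The likelihood is arbitrary, provided that one label carries finite information, so non-log-concave models and first-order phase transitions are included. For kernels with unit diagonal and no low-rank part, the fourth-moment condition is also necessary for the formula to hold for all likelihoods. Under an additional homogeneity condition, and outside a countable set of sampling ratios, we obtain the learning curve and the Gaussian law of the cavity fields, the latter in general with vanishing side information.

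## 1. Introduction

The replica and cavity methods predict the Bayes-optimal performance of large learning models in terms of a few order parameters [1, 2]. For generalized linear models these predictions were proved by Barbier, Krzakala, Macris, Miolane and Zdeborová [3]. Their theorem allows general likelihoods and product priors, but the entries of the data matrix must be independent. Real inputs, and their images under the feature map of a kernel, are far from having this property. Malzahn and Opper [4] developed approximate replica calculations for Gaussian process models on general input distributions.

Çakmak and Opper [5] use replica order parameters to design a fast inference algorithm for Gaussian latent variable models with data–model matching. Their analysis assumes a rotation invariant covariance matrix. They end by asking for which kinds of real data a theory of this type can be trusted.

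Several universality results bear on this question. Gaussian equivalence [6] was proved for random features in [7]. It was proved for more general features in [8, 9], assuming that their one-dimensional projections are asymptotically Gaussian (or Gaussian mixtures) uniformly over the admissible weight vectors. Learning curves for dot-product kernels at polynomial sample sizes were computed for the square loss in [10]. For nearly deterministic matrices, universality is known for first-order algorithms and convex least squares estimators [11, 12]. Posterior marginals in high-dimensional generalized linear models have recently been characterized by leave-one-out arguments [13]. We are not aware of an earlier proof of the replica formula for general likelihoods that assumes neither a generative model for the features nor a central limit theorem for them.

In this paper we give such a proof, for independent inputs and data–model matching. There are two contributions.

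On the level of results, consider kernels with bounded, nondegenerate diagonal and eigenvalues $O(1/N)$, up to a low-rank part. We show that one statistic of a *pair* of inputs, the fourth moment of the kernel, suffices to guarantee the replica-symmetric (RS) formula. For kernels with unit diagonal and no low-rank part, the criterion is necessary as well.

On the technical level, we derive the Gaussian law of the cavity field without using any independence between features. A weak Gaussian observation of the teacher typically leaves the cavity distribution unchanged. We expand the resulting free energy in Hermite polynomials of the observation noise. The fourth-moment condition removes all terms of order three and higher.

The use of weak side information goes back to [14, 15]. Adding one measurement at a time, combined with a conditional central limit theorem for Gaussian designs, is the approach of Reeves and Pfister [16]. Our interpolation is a version of the adaptive method of Barbier and Macris [17], with a monotonicity argument in place of their Jacobian estimate.

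Section 2 introduces the model and Section 3 the RS formula. Section 4 states the results, Section 5 gives examples, and Section 6 contains a summary and outlook. All proofs are in the Appendices.

## 2. Models with Gaussian latent variables

For each $N$, let $\mu$ be a probability distribution on a measurable input space. Let
$$
k=k_0+k_1,\qquad k_0(x,x')=\phi_0(x)\cdot\phi_0(x'),\qquad k_1(x,x')=\phi(x)\cdot\phi(x').
$$
The measurable feature map $\phi_0$ takes values in $\mathbb R^{d_0}$, and $\phi$ takes values in a separable Hilbert space. All of these objects may depend on $N$. We write $\mathbb E_x$ for the average over $x\sim\mu$ and define
$$
T\doteq N\,\mathbb E_x[\phi(x)\phi(x)^\top].
$$
The nonzero eigenvalues of $T/N$ are those of the kernel $k_1$ on $L^2(\mu)$.

The teacher is $f=f_0+f_1$, where $f_0,f_1$ are independent centred Gaussian processes with kernels $k_0,k_1$. Inputs $x_1,x_2,\dots$ are drawn independently from $\mu$. The latent variables are $\theta_i=f(x_i)$, with covariance $K_{ij}=k(x_i,x_j)$. The labels $y_i\sim P(\cdot|\theta_i)$ are conditionally independent and take values in a standard Borel space. The student knows $k$ and $P$. We study the mutual information
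$$
I_n\doteq I(\theta_1,\dots,\theta_n;\,y_1,\dots,y_n\mid x_1,\dots,x_n).
$$

Our assumptions are the following.

* **(A1)** For a constant $L\geq1$ we have $1/L\le k(x,x)\le L$ for all $x$. The likelihood $P$ does not depend on $N$, and $I(\theta;y)<\infty$ when $\theta\sim\mathcal N(0,L)$.
* **(A2)** $d_0=o(N)$ and $\|T\|=O(1)$.
* **(A3)** $N\,\mathbb E\,k_1(x,x')^4\to0$ for independent $x,x'\sim\mu$.

Under (A1) and (A2), $N\,\mathbb E\,k_1(x,x')^2=O(1)$. Condition (A3) says that this total coupling of a latent variable to the others is not carried by a few strong bonds. If $k_1(x,x')$ is of order $N^{-1/2}$ in $L^4$, the quantity in (A3) is $O(1/N)$.

## 3. The replica-symmetric formula

For $0\le v\le q$, consider the single-node model
$$
\omega\sim\mathcal N(a,q-v),\qquad \theta\,|\,\omega\sim\mathcal N(\omega,v),\qquad y\sim P(\cdot|\theta),
$$
in which $\omega$ and $v$ play the roles of cavity mean and cavity variance. Define
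$$
J(a,q,v)\doteq I(\theta;y\mid\omega),\qquad J^*(a,q,\gamma)\doteq\sup_{0\le v\le q}\Big\{J(a,q,v)-\frac{\gamma v}2\Big\}.
$$
For a bounded measurable function $\gamma\ge0$ on the input space, put
$$
R(\gamma)\doteq N\,\mathbb E_x[\gamma(x)\phi(x)\phi(x)^\top],\qquad \psi_N(\gamma)\doteq\frac1{2N}\ln\det(\mathbf I+R(\gamma)).
$$
The RS formula is
$$
\mathcal I_N\doteq\mathbb E_{f_0}\inf_{\gamma}\Big\{\psi_N(\gamma)+\mathbb E_x\,J^*\big(f_0(x),k_1(x,x),\gamma(x)\big)\Big\}.\tag{1}
$$

Its formal stationarity conditions are
$$
v(x)=\phi(x)\cdot(\mathbf I+R(\gamma))^{-1}\phi(x),\qquad \gamma(x)=\nu(x)-\nu(x)^2\chi(x).
$$
Here $\nu=1/v$, and $\chi=\mathbb E\,\mathrm{Var}(\theta|\omega,y)$ in the single-node model. These are input-dependent versions of the order parameters $\nu,\chi$ of [5]. The dependence on $x$ allows, for example, different clusters of inputs to be learned at different speeds.

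## 4. The results

### 4.1 Validity of the formula

**Theorem 1.** *Under (A1)–(A3), $I_N/N-\mathcal I_N\to0$.*

**Theorem 2.** *Let $k_0=0$, $k(x,x)=1$ and $\|T\|\le L$, where $L\geq 1$. For the binary likelihood*
$$
P(y|\theta)=\tfrac12\big[1+\epsilon y(\cos\theta-e^{-1/2})\big],\qquad y=\pm1,\qquad \epsilon=\frac1{4\sqrt L},
$$
*there is a constant $c>0$, depending only on $L$, such that for all $N$*
$$
\mathcal I_N-I_N/N\ \ge\ c\,(N-1)\,\mathbb E\,k(x,x')^4 .
$$

Hence, for the kernels of Theorem 2, the RS formula is asymptotically exact for every likelihood allowed by (A1) if and only if (A3) holds.

### 4.2 Learning curves and cavity fields

We call the model *homogeneous* if the following conditions hold as $N\to\infty$.

* **(H1)** $\sup_{\|B\|\le1}\mathrm{Var}_x\big(\phi(x)\cdot B\phi(x)\big)\to0$.
* **(H2)** $k_0(x,x)\to q_0$ in probability, and $\mathbb E\,k_0(x,x')^2\to0$.
* **(H3)** $\mathbb E_xk_1(x,x)\to q_1>0$, and $\psi_N(\gamma)\to\psi(\gamma)$ for every constant $\gamma\ge0$.

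In this case put
$$
q\doteq q_0+q_1,\qquad J(v)\doteq J(0,q,v),\qquad \mathcal E(v)\doteq\sup_{\gamma\ge0}\{\psi(\gamma)-\gamma v/2\}.
$$

**Theorem 3.** *Assume (A1)–(A3) and (H1)–(H3), and let $n=\lfloor\alpha N\rfloor$ with $\alpha>0$. Then*
$$
\frac{I_n}N\ \to\ \Psi(\alpha)\doteq\min_{0\le v\le q_1}\{\mathcal E(v)+\alpha J(v)\}.\tag{2}
$$
*For all but countably many $\alpha$ the minimizer $v_*$ is unique. Whenever it is unique, the following hold for a fresh input $x$ with latent variable $\theta=f(x)$.*

*(a) The expected Kullback–Leibler divergence from $P(\cdot|\theta)$ to the Bayes predictive distribution tends to $J(v_*)$.*

*(b) There is a sequence $b_N\to0$ with the following property. Give the student $\lfloor b_NN\rfloor$ further samples of $f$, observed in standard Gaussian noise. Let $\pi$ be the resulting posterior law of $\theta$, and $\omega$ its mean. Then $W_2(\pi,\mathcal N(\omega,v_*))\to0$ in probability. With $\rho\doteq\omega/v_*$, the pair $(\theta,\rho)$ converges in law to*
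$$
\mathcal N(\theta|0,q)\,\mathcal N(\rho|\kappa\theta,\kappa),\qquad\kappa\doteq1/v_*-1/q.\tag{3}
$$

*(c) If $y=\pm1$ and $P(1|\theta)$ is monotone and nonconstant, then (b) holds with $b_N=0$.*

Here $W_2$ is the quadratic Wasserstein distance. By exchangeability, $\pi$ is the cavity distribution of a training point in a system with one more sample. Thus (3) is the static distribution $p_{rs}$ on which the algorithm of [5] is based. Part (c) covers probit regression, logistic regression and the noiseless perceptron. The side information in (b) serves to break symmetries, such as $f\to-f$ for even likelihoods.

## 5. Examples

**(i) Features with bounded kurtosis.** Suppose that (A1) and (A2) hold and that $\mathbb E_x(u\cdot\phi)^4\le C\,[\mathbb E_x(u\cdot\phi)^2]^2$ for all $u$. Then $\mathbb E\,k_1^4=O(N^{-2})$ and Theorem 1 applies.

**(ii) Rows of a Hadamard matrix.** Let $x$ be uniform on $\{\pm1\}^m$, and let $\mathcal S$ be a family of $N$ subsets of $\{1,\dots,m\}$. Take $k_0=0$ and $\phi(x)=N^{-1/2}(\prod_{j\in S}x_j)_{S\in\mathcal S}$. The data matrix consists of rows of a Walsh–Hadamard matrix, sampled with replacement and restricted to the columns $\mathcal S$. Here $T=\mathbf I$.

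Let $r(U)$ count the pairs $(S,S')\in\mathcal S^2$ with symmetric difference $U$. The kernel $k^2$ has eigenvalues $r(U)/N^2$. By Theorems 1 and 2, the RS formula holds for all likelihoods exactly when the additive energy $\sum_Ur(U)^2$ is $o(N^3)$. In particular it fails when the columns form a subgroup.

The supremum in (H1) is at most $\max_{U\ne\emptyset}r(U)/N$. If this tends to zero, Theorem 3 applies with $\psi(\gamma)=\frac12\ln(1+\gamma)$, exactly as for independent Gaussian entries. Sidon families achieve this with $m=2\log_2N$ random bits per input.

**(iii) Dot-product kernels at polynomial sample sizes.** Let $k^{(j)}$ be the normalized kernel of example (ii) built from all $d_j=\binom mj$ subsets of size $j$. Let $k=\sum_{j=1}^pc_jk^{(j)}$ with fixed $c_j>0$. Fix $\ell\le p$, put $N=d_\ell$ and $k_0=\sum_{j<\ell}c_jk^{(j)}$, and let $m\to\infty$.

Hypercontractivity gives $\mathbb E\,k_1^4\le9^p(\mathbb E\,k_1^2)^2=O(N^{-2})$. In (H1), the block of $B$ within one degree contributes a variance $O(1/m)$. The block between degrees $i<j$ contributes $O(d_i/d_j)$. The other conditions are immediate. For every likelihood allowed by (A1), Theorem 3 gives
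$$
\frac{I_{\lfloor\alpha N\rfloor}}N\to\min_{0<b\le1}\Big\{\frac{b-1-\ln b}2+\alpha\,J\Big(c_\ell\, b+\sum_{j>\ell}c_j\Big)\Big\}.
$$
Degrees below $\ell$ are learned perfectly, degree $\ell$ is learned as if its features were Gaussian, and higher degrees act as noise.

## 6. Summary and Outlook

For independent inputs, a matched Gaussian prior and kernels satisfying (A1) and (A2), a condition on pairs of inputs guarantees the RS formula. In the setting of Theorem 2 it is exactly the required condition. Unlike rotation invariance, it concerns a single moment of the entries of a kernel matrix.

The theorems concern the posterior, and make no claim that an efficient algorithm reaches it. Independence of the inputs is used in an essential way. General rotation invariant ensembles are therefore not covered, nor are Hadamard rows sampled without replacement. Data–model matching is also essential, since it makes posterior variances monotone in the side information. It would be interesting to find a comparable criterion without either assumption.

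## Appendix A. A reduced model

Appendices A–C treat the following model. Appendix D reduces Theorem 1 to it.

The teacher is $w\sim\mathcal N(0,\mathbf I_d)$, and $\theta=\phi(x)\cdot w$. For constants $L\geq1$ and $\zeta>0$,
$$
q(x)\doteq|\phi(x)|^2\le L,\qquad\zeta\mathbf I\preceq T\preceq L\mathbf I,\qquad\eta\doteq\max\{N\,\mathbb E(\phi(x)\cdot\phi(x'))^4,\,1/N\}\to0.
$$
In particular $\operatorname{tr}T\le LN$ and $d\le LN/\zeta$.

The labels lie in a fixed finite set, and the likelihood $P_x(y|\theta)$ may depend on $x$ and $N$. It is *regular*: it is bounded below by a positive constant, and its first two $\theta$-derivatives are continuous and bounded, all bounds being uniform. Constants $C$ may depend on these bounds, on $L$ and on $\zeta$.

We write $J_x(v)$ and $J_x^*(\gamma)$ for the functions of Section 3 with $a=0$, $q=q(x)$ and likelihood $P_x$.

**Proposition A.** *In the reduced model,*
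$$
I_N/N-\inf_\gamma\{\psi_N(\gamma)+\mathbb E_xJ_x^*(\gamma(x))\}\to0 .
$$

This holds for every sequence of reduced models. The convergence is therefore uniform over likelihoods with given regularity bounds.

### A.1 The single-node function

Let $\Gamma$ be a uniform bound on $\sum_y(\partial_\theta P_x)^2/P_x$.

**Lemma 1** (cf. [3]). *$J_x$ is concave and continuously differentiable, $J_x(0)=0$, and $0\le2J_x'\le\Gamma$.*

*Proof.* Write $q=q(x)$ and represent $\theta=B_q$, $\omega=B_{q-v}$ with a Brownian motion $B$. Both $p_t=\mathbb E[P_x(y|B_q)|B_t]$ and $p_t'=\mathbb E[\partial_\theta P_x(y|B_q)|B_t]$ are martingales, and $\mathrm dp_t=p_t'\,\mathrm dB_t$. Itô's formula gives
$$
J_x(v)=\frac12\int_{q-v}^q\mathbb E\sum_y\frac{p_t'^2}{p_t}\,\mathrm dt .
$$
The function $(a,b)\mapsto a^2/b$ is convex. Hence the continuous integrand is nondecreasing in $t$ and at most $\Gamma$. ∎

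It follows that $J_x^*(\gamma)=0$ for $\gamma\ge2J'_x(0)$. Since $\psi_N$ is nondecreasing, the infimum over $\gamma$ may be restricted to $\gamma(x)\le2J'_x(0)\le\Gamma$.

### A.2 Two facts about the kernel

Abbreviate $\phi=\phi(x)$ and $\phi'=\phi(x')$.

**Lemma 2.**

*(i) For any operator $B$, $\ \mathbb E(\phi\cdot B\phi')^4\le\|B\|^4\,\mathbb E(\phi\cdot\phi')^4$.*

*(ii) The map $M\mapsto\phi\cdot M\phi$, from matrices with the Frobenius norm to $L^2(\mu)$, has singular values $\sigma_j$ satisfying $\sum_j\sigma_j^4=\mathbb E(\phi\cdot\phi')^4$ and $\sigma_j^2\le\|T\|\sup_xq(x)/N$.*

*Proof.* (i) Put $M_4=\mathbb E_x\phi^{\otimes4}$. The left side is $\langle M_4,B^{\otimes4}M_4\rangle$, and $\|M_4\|^2=\mathbb E(\phi\cdot\phi')^4$. This argument is valid in any Hilbert space.

(ii) The $\sigma_j^2$ are the eigenvalues of the kernel $(\phi\cdot\phi')^2$, which gives the identity. Moreover,
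$$
\mathbb E_x(\phi\cdot M\phi)^2\le\sup q\cdot\mathbb E_x|M\phi|^2\le\sup q\cdot\|T\|\,\|M\|_F^2/N.\qquad∎
$$

### A.3 Side information

For $n\le N$, let $\mathcal O(n,\gamma)$ consist of the first $n$ samples and the vector $R(\gamma)^{1/2}w+\xi$, where $\xi$ is independent standard Gaussian noise. By sufficiency, adjoining an independent observation $R(h)^{1/2}w+\xi'$ is equivalent to replacing $\gamma$ by $\gamma+h$.

For a fresh sample $(x,\theta,y)$ and $\mathcal O=\mathcal O(n,\gamma)$, define
$$
\Phi_n(\gamma)\doteq\frac1NI(w;\mathcal O),\qquad \Delta_n(\gamma)\doteq I(\theta;y\mid x,\mathcal O),\qquad\bar v_{n,\gamma}(x)\doteq\mathbb E\big[\mathrm{Var}(\theta|x,\mathcal O)\,\big|\,x\big].
$$
The function $\bar v_{n,\gamma}(x)\in[0,q(x)]$ is nonincreasing in $\gamma$ for the pointwise order. We have $\Phi_0=\psi_N$ and $\Phi_N(0)=I_N/N$. The chain rule and the I-MMSE relation [18] give, for $h\ge0$,
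$$
\Phi_{n+1}(\gamma)-\Phi_n(\gamma)=\frac{\Delta_n(\gamma)}N,\qquad\Phi_n(\gamma+h)-\Phi_n(\gamma)=\frac12\int_0^1\mathbb E_x[h\,\bar v_{n,\gamma+th}]\,\mathrm dt.\tag{4}
$$

Set
$$
\delta\doteq(\ln(1/\eta))^{-1/2}.
$$
Then $\delta\to0$, $N\delta\to\infty$, and $\eta^ce^{C/\delta}\to0$ for all constants $c,C>0$.

Let $u_0(\theta)=\theta$, and let $u_1,u_2,\dots$ enumerate the functions $e^{s\theta}$ with $s$ rational. Fix weights $c_j>0$, depending only on $L$, such that
$$
Q_n(\gamma)\doteq\sum_{j\ge0}c_j\,\mathbb E\,\mathrm{Var}\big(u_j(\theta)\mid x,\mathcal O(n,\gamma)\big)\le1 .
$$
This quantity is also nonincreasing in $\gamma$. We call $(n,\gamma)$ *stable* if $0\le\gamma\le\Gamma+1$ and
$$
Q_n(\gamma)-Q_n(\gamma+\delta)\le\delta^{1/4}.
$$

### A.4 Concentration of the information density

**Lemma 3.** *Let the observation consist of $n\le N$ samples and $Sw+\xi$, where $S$ is a deterministic matrix with at most $2d$ rows and $\|S\|\le C$. Let $G$ be the logarithm of the density of the posterior with respect to the prior, evaluated at the teacher. Then $\|G-\mathbb EG\|_{L^p}\le C\sqrt{pN}$ for $2\le p\le N$.*

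*Proof.* With $\phi_i=\phi(x_i)$,
$$
G=\sum_{i\le n}\ln P_{x_i}(y_i|\phi_i\cdot w)-\frac{|\xi|^2}2-\ln\int\mathrm d\mathcal N(w'|0,\mathbf I)\prod_{i\le n}P_{x_i}(y_i|\phi_i\cdot w')\,e^{-|Sw+\xi-Sw'|^2/2}.
$$
Given $(w,\xi)$, the samples are independent, and changing one of them changes $G$ by at most $C$. Put $\bar G=\mathbb E[G|w,\xi]$. The bounded differences inequality gives $\|G-\bar G\|_{L^p}\le C\sqrt{pN}$.

Next we show that
$$
|\nabla\bar G|\le C(\sqrt N+|w|+|\xi|).\tag{5}
$$
For teachers $w$ and $\tilde w$, use the same inputs and couple the labels maximally. The expected number of differing labels is at most
$$
CN\,\mathbb E_x|\phi\cdot(w-\tilde w)|\le C\sqrt N|w-\tilde w|.
$$
The same bound controls the expected change of the first sum in $G$ at fixed labels.

At fixed samples, the gradient of the other two terms is at most $C(|w|+|\xi|+|m|)$, where $m$ is the posterior mean. The posterior has density at most $e^{CN}$ with respect to a Gaussian whose covariance is at most $\mathbf I$ and whose mean has norm at most $C(|w|+|\xi|)$. The entropy inequality, applied to linear functions, gives $|m|\le C(\sqrt N+|w|+|\xi|)$. This proves (5).

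Finally, apply the Gaussian inequality $\|\bar G-\mathbb E\bar G\|_{L^p}\le C\sqrt p\,\|\nabla\bar G\|_{L^p}$ [19], and use $d\le CN$ and $p\le N$. ∎

## Appendix B. The cavity field

**Proposition B.** *Uniformly over stable pairs $(n,\gamma)$,*
$$
\mathbb E_x|\bar v_{n,\gamma}-\bar v_{n,\gamma+\delta}|\to0\qquad\text{and}\qquad\Delta_n(\gamma)-\mathbb E_xJ_x(\bar v_{n,\gamma}(x))\to0.\tag{6}
$$

The first claim follows from the term $j=0$ in the definition of stability. For the second, fix any sequence of stable pairs. Write $\mathcal O=\mathcal O(n,\gamma)$ and $\bar v=\bar v_{n,\gamma}$. Let $\pi$ be the law of $\theta$ given $(x,\mathcal O)$, with mean $\omega$ and variance $v(x)$. Convergence in probability refers to all the randomness, including $x$.

### B.1 The cavity field is Gaussian

Adjoin the observation $Y=(\delta T)^{1/2}w+\xi$ with fresh noise $\xi$. This replaces $\gamma$ by $\gamma+\delta$. For rational $s$ put
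$$
\Lambda(s)=\ln\mathbb E[e^{s\theta}|x,\mathcal O],\qquad\tilde\Lambda(s)=\ln\mathbb E[e^{s\theta}|x,\mathcal O,Y].
$$
In this subsection constants may also depend on $s$.

Stability implies $e^{\tilde\Lambda(s)}-e^{\Lambda(s)}\to0$ in $L^2$. Since $s\omega\le\Lambda(s)\le e^{\Lambda(s)}$, all moments of $\Lambda(s)$ are bounded, and the same holds for $\tilde\Lambda(s)$. Therefore
$$
\tilde\Lambda(s)-\Lambda(s)\to0\quad\text{in }L^2.\tag{7}
$$

Let $\Pi$ be the posterior of $w$ given $\mathcal O$. Conditionally on $(w,\mathcal O)$, regard the free energy
$$
F(\xi)\doteq\ln\int\Pi(\mathrm dw')\exp\Big(\big[(\delta T)^{1/2}w+\xi\big]\cdot(\delta T)^{1/2}w'-\frac\delta2\,w'\cdot Tw'\Big)
$$
as a function of the standard Gaussian vector $\xi$. With $a(x)\doteq(\delta T)^{-1/2}\phi(x)$, Bayes' rule reads
$$
\tilde\Lambda(s)=F(\xi+sa(x))-F(\xi).
$$
Moreover $\nabla F(\xi)=(\delta T)^{1/2}\,\mathbb E[w|\mathcal O,Y]$. The Gaussian Poincaré inequality gives
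$$
\mathbb E\,\mathrm{Var}_\xi F\le\delta\operatorname{tr}T\le\delta LN.\tag{8}
$$

Let $F_r$ be the Hermite coefficient tensors of $F$, normalized so that $\mathrm{Var}_\xi F=\sum_{r\ge1}\|F_r\|_F^2/r!$. They do not depend on $x$. The generating function of the Hermite polynomials yields
$$
\mathbb E_\xi\tilde\Lambda(s)=\sum_{r\ge1}\frac{s^r}{r!}\langle F_r,a(x)^{\otimes r}\rangle\doteq sA_1(x)+\frac{s^2}2A_2(x)+\varrho_s(x),\tag{9}
$$
where $\varrho_s$ collects the terms with $r\ge3$.

To bound $\varrho_s$, put $\tilde k(x,x')=\phi\cdot T^{-1}\phi'=\delta\,a(x)\cdot a(x')$. We have $|\tilde k|\le C$ and $N\,\mathbb E\tilde k^2=d/N\le C$. Lemma 2(i) gives $N\,\mathbb E\tilde k^4\le C\eta$. By Cauchy–Schwarz, $N\,\mathbb E|\tilde k|^3\le C\sqrt\eta$. Hence the deterministic set
$$
\mathcal G\doteq\{x:\ N\,\mathbb E_{x'}|\tilde k(x,x')|^3\le\eta^{1/4}\}
$$
has probability at least $1-C\eta^{1/4}$.

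The remainder $\varrho_s(x)$ is the inner product of $(F_r/\sqrt{r!})_{r\ge3}$ with the vector $(s^ra(x)^{\otimes r}/\sqrt{r!})_{r\ge3}$. The Gram kernel of the latter vectors satisfies
$$
\Big|\sum_{r\ge3}\frac{(s^2\tilde k(x,x')/\delta)^r}{r!}\Big|\le e^{C/\delta}\,|\tilde k(x,x')|^3 .
$$
By the Schur test, its operator norm on $L^2(\mathcal G,\mu)$ is at most $e^{C/\delta}\eta^{1/4}/N$. Together with (8), this gives
$$
\mathbb E\,[\mathbf 1_{\mathcal G}(x)\,\varrho_s(x)^2]\le\frac{e^{C/\delta}\eta^{1/4}}N\,\mathbb E\,\mathrm{Var}_\xi F\to0 .
$$

Since $\Lambda(s)$ does not depend on $\xi$, equations (7) and (9) now show that, for every rational $s$,
$$
\Lambda(s)-sA_1-\tfrac12s^2A_2\to0\quad\text{in probability}.
$$
Taking $s=\pm1$ shows that $A_1$ and $A_2$ are tight. Pass to a subsequence on which these countably many errors tend to zero almost surely, and restrict to events on which $A_1,A_2$ are bounded. The continuity theorem for moment generating functions then gives
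$$
W_2\big(\pi,\mathcal N(\omega,v)\big)\to0,\qquad v-A_2\to0\qquad\text{in probability}.\tag{10}
$$

### B.2 The cavity variance is self-averaging

We prove that
$$
\mathbb E|v(x)-\bar v(x)|\to0.\tag{11}
$$

*A small net.* We have $A_2(x)=\phi\cdot M\phi$ with $M=(\delta T)^{-1/2}F_2(\delta T)^{-1/2}$. By (8), $\mathbb E\|M\|_F^2\le CN/\delta$. With probability tending to one, $A_2$ therefore lies in the ellipsoid
$$
\{\phi\cdot M\phi:\ \|M\|_F\le\sqrt N/\delta\}\subset L^2(\mu).
$$
By Lemma 2(ii), its semi-axes are at most $L/\delta$, and their fourth powers sum to at most $\eta N/\delta^4$. At most $\eta N/\delta^8$ of them exceed $\delta$. The ellipsoid thus has a deterministic $2\delta$-net $\mathcal U$ with
$$
\ln|\mathcal U|\le\eta N\delta^{-8}\ln(3L/\delta^2)\le\sqrt\eta\,N
$$
for large $N$. For $u\in\mathcal U$ put $h_u\doteq\min\{1,(\bar v-u)_+\}$.

*A one-sided bound.* Adjoin to $\mathcal O$ the observation $Y_u=R(\delta h_u)^{1/2}w+\xi$, with fresh noise. Let $\iota_u$ be the logarithm of the ratio of the posterior densities after and before this observation, evaluated at the teacher.

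The conditional expectation $\mathbb E[\iota_u|\mathcal O]$ is the mutual information of a Gaussian channel with input law $\Pi$. It is at most half the total signal variance, so
$$
\mathbb E[\iota_u|\mathcal O]\le\tfrac12\operatorname{tr}\big(R(\delta h_u)\,\mathrm{Cov}(\Pi)\big)=\frac{\delta N}2\,\mathbb E_x[h_uv].
$$
On the other hand, (4) and monotonicity give
$$
\mathbb E\,\iota_u\ge\frac{\delta N}2\,\mathbb E_x[h_u\bar v_{n,\gamma+\delta}].
$$
Each $\iota_u$ is a difference of two quantities covered by Lemma 3. Taking $p=\sqrt\eta N$ there,
$$
\mathbb E\max_{u\in\mathcal U}|\iota_u-\mathbb E\iota_u|\le|\mathcal U|^{1/p}\,C\sqrt{pN}\le C\eta^{1/4}N=o(\delta N).
$$
These three bounds and the first claim of (6) imply
$$
\mathbb E\max_{u\in\mathcal U}\big(\mathbb E_x[h_u(\bar v-v)]\big)_+\to0.\tag{12}
$$

*Conclusion.* Let $u$ be the element of $\mathcal U$ nearest to $A_2$. By (10), the bounded variable $h_u-\min\{1,(\bar v-v)_+\}$ tends to zero in probability. Also $\mathbb E(\bar v-v)^2\le C$. Hence (12) gives
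$$
\mathbb E\big[\min\{1,(\bar v-v)_+\}\,(\bar v-v)_+\big]\to0,
$$
and so $\mathbb E(\bar v-v)_+\to0$. Since $\mathbb E(\bar v-v)=0$, this proves (11).

### B.3 The cavity mean is Gaussian

Given $x$, the variable $\theta$ has exactly the law $\mathcal N(0,q(x))$. By (10) and (11), for every real $t$,
$$
\mathbb E_x\Big|\,\mathbb E[e^{\mathrm it\omega}|x]\,e^{-t^2\bar v(x)/2}-e^{-t^2q(x)/2}\Big|\to0 .
$$
We have $\bar v\le L$ and $\mathbb E[\omega^2|x]\le L$. It follows that the law of $\omega$ given $x$ approaches $\mathcal N(0,q(x)-\bar v(x))$ in bounded Lipschitz distance, in $\mu$-probability.

Let $H$ denote Shannon entropy. Then
$$
\Delta_n(\gamma)=\mathbb E\,H\Big(\int P_x(\cdot|\theta)\,\pi(\mathrm d\theta)\Big)-H(y|\theta,x).
$$
By regularity, (10) and (11), replacing $\pi$ with $\mathcal N(\omega,\bar v(x))$ costs $o(1)$. The resulting entropy is a uniformly bounded and uniformly Lipschitz function of $\omega$. We may therefore also replace the law of $\omega$ by $\mathcal N(0,q(x)-\bar v(x))$. The result is $\mathbb E_xJ_x(\bar v(x))$, which proves Proposition B. ∎

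## Appendix C. Derivation of Proposition A

We exchange the samples, one at a time, for Gaussian side information. For $\varepsilon\in[0,1]$, consider paths
$$
\gamma_N^\varepsilon=\varepsilon,\qquad\gamma_n^\varepsilon=\gamma_{n+1}^\varepsilon+g_n^\varepsilon/N\qquad(n=N-1,\dots,0).
$$
The functions $g_n^\varepsilon(x)\in[0,\Gamma]$ are deterministic and nondecreasing in $\varepsilon$. They will be chosen below.

For such paths $\gamma_{n+1}^{\varepsilon+\delta}\ge\gamma_{n+1}^\varepsilon+\delta$. Since $Q_n$ is monotone with values in $[0,1]$,
$$
\int_0^{\sqrt\delta}\big[Q_n(\gamma_{n+1}^\varepsilon)-Q_n(\gamma_{n+1}^\varepsilon+\delta)\big]\mathrm d\varepsilon\le\int_0^{\sqrt\delta}\big[Q_n(\gamma_{n+1}^\varepsilon)-Q_n(\gamma_{n+1}^{\varepsilon+\delta})\big]\mathrm d\varepsilon\le\delta .
$$
Let $\varepsilon$ be uniform on $[0,\sqrt\delta]$. By Markov's inequality, each pair $(n,\gamma_{n+1}^\varepsilon)$ is stable with probability at least $1-\delta^{1/4}$.

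Write $v_n^\varepsilon=\bar v_{n,\gamma_{n+1}^\varepsilon}$. For large $N$ we have $\Gamma/N\le\delta$. At a stable pair, (4) and (6) then give
$$
N\big[\Phi_{n+1}(\gamma_{n+1}^\varepsilon)-\Phi_n(\gamma_n^\varepsilon)\big]=\mathbb E_x\big[J_x(v_n^\varepsilon)-\tfrac12g_n^\varepsilon v_n^\varepsilon\big]+o(1),
$$
with a uniform error. At the other pairs both sides are bounded.

Sum over $n$ and average over $\varepsilon$. By (4), removing the shift $\varepsilon$ at the two endpoints costs at most $L\sqrt\delta$. With $\bar g^\varepsilon=N^{-1}\sum_ng_n^\varepsilon$, we obtain the sum rule
$$
\frac{I_N}N=\mathbb E_\varepsilon\Big[\psi_N(\bar g^\varepsilon)+\frac1N\sum_{n=0}^{N-1}\mathbb E_x\big[J_x(v_n^\varepsilon)-\tfrac12g_n^\varepsilon v_n^\varepsilon\big]\Big]+o(1).\tag{13}
$$
The error is uniform over all admissible paths.

**Upper bound.** Take $g_n^\varepsilon=g$ for any function $0\le g\le\Gamma$. Each summand in (13) is at most $\mathbb E_xJ_x^*(g)$. Hence $I_N/N\le\psi_N(g)+\mathbb E_xJ_x^*(g)+o(1)$, uniformly in $g$.

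**Lower bound.** Define recursively, for $n=N-1,\dots,0$,
$$
g_n^\varepsilon(x)\doteq2J_x'(v_n^\varepsilon(x))\in[0,\Gamma].
$$
This choice is admissible by backward induction. Indeed, if $\gamma_{n+1}^\varepsilon$ is nondecreasing in $\varepsilon$, then $v_n^\varepsilon$ is nonincreasing. By concavity of $J_x$, the function $g_n^\varepsilon$ is then nondecreasing, and so is $\gamma_n^\varepsilon$.

Each summand in (13) now equals $\mathbb E_xJ_x^*(g_n^\varepsilon)$. Since $J_x^*$ is convex,
$$
\frac{I_N}N\ge\mathbb E_\varepsilon\big[\psi_N(\bar g^\varepsilon)+\mathbb E_xJ_x^*(\bar g^\varepsilon)\big]-o(1)\ge\inf_\gamma\{\psi_N(\gamma)+\mathbb E_xJ_x^*(\gamma)\}-o(1).\qquad∎
$$

## Appendix D. Derivation of Theorem 1

We make four approximations. The accuracy of each is chosen after those of the preceding steps, and before $N\to\infty$.

**Step 1: finitely many labels.** Let $[y]$ be a finite quantization of the label. Let $P_L(\cdot|[y])$ be the law of $y$ given $[y]$ when $\theta\sim\mathcal N(0,L)$, and put
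$$
D(\theta)\doteq\mathbb E\big[\mathrm{KL}\big(P(\cdot|\theta,[y])\,\|\,P_L(\cdot|[y])\big)\,\big|\,\theta\big].
$$
Under $\mathcal N(0,L)$, the mean of $D$ is $I(\theta;y)-I(\theta;[y])$. By (A1) it is smaller than any given $\tau>0$ for a suitable quantization. The density of $\mathcal N(0,k(x,x))$ is at most $L$ times that of $\mathcal N(0,L)$. Hence $\mathbb E\,D(f(x))\le L\tau$.

A conditional mutual information is bounded above by the expected divergence from any reference kernel. Use the product of the kernels $P_L(\cdot|[y_i])$ as reference. This shows that quantization lowers $I_N/N$ by at most $L\tau$. In the same way it lowers $J(a,q,v)$ by at most the mean of $D$ under $\mathcal N(a,q)$, for every $v$. So it lowers $\mathcal I_N$ by at most $L\tau$.

**Step 2: a regular likelihood.** Choose a regular likelihood whose mean total variation distance from $P$, under $\mathcal N(0,L)$, is at most $\tau$. The two versions of each label can be coupled so that they differ with probability at most $L\tau$.

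We use the following consequence of Fano's inequality. If two labels differ with probability $p$, their conditional entropies given any common variable differ by at most $e(p)$. Here $e$ is a concave nondecreasing function that depends only on the size of the label set, and $e(0+)=0$. For label vectors the bound is the sum over coordinates.

Apply this to $H(y_1,\dots,y_N|x_1,\dots,x_N)$, to $H(y|\theta)$ and to $H(y|\omega)$. In the single-node model the probability of disagreement does not depend on $v$. Thus $I_N/N$ and $\mathcal I_N$ both change by at most $2e(L\tau)$. From now on $P$ is regular.

**Step 3: the low-rank part.** Write $f_0=\phi_0\cdot w_0$ with $w_0\sim\mathcal N(0,\mathbf I_{d_0})$, and let $Z=w_0+\tau\xi$. Let $\mathbf x,\mathbf y$ denote all inputs and all labels. Then
$$
I(w_0;\mathbf y|\mathbf x)\le I(w_0;Z)+I(w_0;\mathbf y\mid Z,f_1,\mathbf x)\le\frac{d_0}2\ln(1+\tau^{-2})+CN\tau^2 .
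$$
The last bound uses the reference law $\prod_iP(y_i\,|\,\phi_0(x_i)\cdot Z+f_1(x_i))$ and the regularity of $P$. Since $d_0=o(N)$ and $\tau$ is arbitrary,
$$
I_N=I(f_1;\mathbf y\mid\mathbf x,f_0)+o(N).
$$
Condition on $f_0$. The likelihood $P(y|f_0(x)+\cdot)$ is regular, with bounds independent of $f_0$. Write $J_x(v)=J(f_0(x),k_1(x,x),v)$. The remaining estimates are uniform in $f_0$.

**Step 4: small eigenvalues.** Split $\phi=\phi_++\phi_-$ according to the spectral subspaces $T\ge\zeta$ and $T<\zeta$. Let $s(x)=|\phi_-(x)|^2$. Replace the contribution of $\phi_-$ to each latent variable by independent noise of variance $s(x_i)$. This changes the covariance matrix $K_1=(k_1(x_i,x_j))$ to a matrix $\tilde K_1$ with
$$
\mathbb E\|K_1-\tilde K_1\|_F^2\le N^2\,\mathbb E(\phi_-(x)\cdot\phi_-(x'))^2\le\zeta\operatorname{tr}T\le\zeta LN .
$$
The Powers–Størmer inequality [20] bounds $\|K_1^{1/2}-\tilde K_1^{1/2}\|_F^2$ by the trace norm of $K_1-\tilde K_1$, which is at most $\sqrt N\|K_1-\tilde K_1\|_F$. The two latent vectors can thus be coupled with mean square difference at most $\sqrt{\zeta L}$ per coordinate. As in Step 2, the label entropies per sample differ by at most $e(C\zeta^{1/4})$, with $C$ independent of $\zeta$.

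The new model is a reduced model. Its features are $\phi_+$, and its likelihood is smoothed by Gaussian noise of variance $s(x)$. Its fourth-moment condition follows from (A3) and Lemma 2(i). We mark its quantities with a tilde. Its single-node function is $\tilde J_x(v)=J_x(v+s)-J_x(s)$. The entropy comparison reads
$$
\Big|\frac{I_N}N-\frac{\tilde I_N}N-\mathbb E_xJ_x(s)\Big|\le e(C\zeta^{1/4}),\tag{14}
$$
where $I_N$ now denotes the information at fixed $f_0$.

It remains to compare the two variational problems. By definition,
$$
\tilde J_x^*(\gamma)+J_x(s)-\frac{\gamma s}2=\max_{s\le v\le k_1(x,x)}\Big\{J_x(v)-\frac{\gamma v}2\Big\}\le J_x^*(\gamma).\tag{15}
$$
Equality holds when $\gamma\le2J_x'(s)$. By the remark after Lemma 1, the reduced infimum may be restricted to this range, and the original infimum to $\gamma\le\Gamma$.

For $\gamma\le\Gamma$, let $X_\pm$ be the positive operators on $L^2(\mu)$ with kernels $N\sqrt{\gamma(x)\gamma(x')}\,\phi_\pm(x)\cdot\phi_\pm(x')$. Then $\|X_-\|\le\Gamma\zeta$ and $\operatorname{tr}(X_++X_-)\le\Gamma LN$. Moreover,
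$$
2N[\psi_N(\gamma)-\tilde\psi_N(\gamma)]=\int_0^1\operatorname{tr}\big[(\mathbf I+X_++tX_-)^{-1}X_-\big]\mathrm dt .
$$
Since $\mathbf I-X\preceq(\mathbf I+X)^{-1}\preceq\mathbf I$ for $X\succeq0$, we get
$$
\big|\psi_N(\gamma)-\tilde\psi_N(\gamma)-\tfrac12\mathbb E_x[\gamma s]\big|\le\tfrac12\Gamma^2L\zeta.\tag{16}
$$

By (15) and (16), the original infimum equals the reduced infimum plus $\mathbb E_xJ_x(s)$, up to $\Gamma^2L\zeta/2$. Combine this with (14) and Proposition A, average over $f_0$, and let $N\to\infty$ and then $\zeta\to0$. ∎

## Appendix E. Derivation of Theorem 2

Let $h(\theta)=\cos\theta-e^{-1/2}$. For standard Gaussians with correlation $t$,
$$
\mathbb E[h(\theta)h(\theta')]=e^{-1}(\cosh t-1)\in[t^2/6,\,t^2].\tag{17}
$$

**The RS value.** Write $J(v)=J(0,1,v)$. Bounding the KL divergence by the $\chi^2$ divergence and using (17),
$$
J(1)-J(v)=I(\omega;y)\le\epsilon^2(1-v)^2 .
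$$
The likelihood is regular and we may take $\Gamma=2\epsilon^2$. It therefore suffices to consider $\gamma\le2\epsilon^2$. Choosing $1-v=\gamma/(4\epsilon^2)$ gives
$$
J^*(0,1,\gamma)\ge J(1)-\frac\gamma2+\frac{\gamma^2}{16\epsilon^2}=J(1)-\frac\gamma2+L\gamma^2 .
$$
By the argument of Lemma 2(ii), the kernel $k^2$ has operator norm at most $L/N$. So $\operatorname{tr}R(\gamma)^2\le LN\,\mathbb E_x\gamma^2$. The inequality $\ln(1+t)\ge t-t^2/2$ then gives
$$
\psi_N(\gamma)\ge\tfrac12\mathbb E_x\gamma-\tfrac L4\mathbb E_x\gamma^2 .
$$
The infimum in (1) is thus attained at $\gamma=0$, and $\mathcal I_N=J(1)$.

**The true value.** Each label is uniform on $\{\pm1\}$. Therefore $NJ(1)-I_N=\mathbb E\,\mathcal D$, where $\mathcal D$ is the KL divergence of the law of $\mathbf y$ given $\mathbf x$ from the uniform law.

Call an index $i$ good if $\sum_{j\ne i}K_{ij}^2\le4L+1$. Let $A_{ij}=K_{ij}^2$ if $i\ne j$ are both good, and $A_{ij}=0$ otherwise. Then $\|A\|\le4L+1$.

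We have $N\,\mathbb E_{x'}k(x,x')^2=\phi\cdot T\phi\le L$. By Markov's inequality, given $x_i$ and $x_j$, each of the indices $i,j$ fails to be good with probability at most $1/4$. Hence
$$
\mathbb E\|A\|_F^2\ge\tfrac12N(N-1)\,\mathbb E\,k(x,x')^4 .
$$

For uniform signs $\mathbf y$ and a symmetric matrix $A$ with zero diagonal, the Hanson–Wright bound [21] states that $\ln\mathbb E\,e^{t\,\mathbf y\cdot A\mathbf y}\le Ct^2\|A\|_F^2$ for $|t|\,\|A\|\le c$, with universal constants. The Donsker–Varadhan inequality and (17) give
$$
\mathcal D\ge(t\epsilon^2/6-Ct^2)\,\|A\|_F^2 .
$$
Choose $t>0$ small, depending only on $L$, and take expectations. ∎

## Appendix F. Derivation of Theorem 3

**The limit (2).** By Steps 1 and 2 of Appendix D, it suffices to treat a regular likelihood and $\gamma\le\Gamma$. Those steps also show that, in general, $J(v)$ is a uniform limit of continuous functions.

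First let $\alpha=1$. Put $\bar\gamma=\mathbb E_x\gamma$ and $\gamma_t=\bar\gamma+t(\gamma-\bar\gamma)$. By (H1),
$$
\psi_N(\gamma)-\psi_N(\bar\gamma)=\frac12\int_0^1\mathbb E_x\big[(\gamma-\bar\gamma)\,\phi\cdot(\mathbf I+R(\gamma_t))^{-1}\phi\big]\mathrm dt\to0
$$
uniformly in $\gamma$. By (H3) and equicontinuity, $\psi_N(\bar\gamma)-\psi(\bar\gamma)\to0$ uniformly as well. The function $\psi$ is concave with slopes in $[0,q_1/2]$. Hence
$$
\psi(\bar\gamma)=\min_{0\le v\le q_1}\{\mathcal E(v)+v\,\mathbb E_x\gamma/2\}.
$$

By (H1) and (H3), we may replace $k_1(x,x)$ by $q_1$ in $J^*$. Exchange the two infima and minimize over $\gamma(x)$ pointwise, using Lemma 1. This gives
$$
\mathcal I_N=\mathbb E_{f_0}\min_{0\le v\le q_1}\{\mathcal E(v)+\mathbb E_xJ(f_0(x),q_1,v)\}+o(1).
$$
The function $J(a,q_1,v)$ is bounded and Lipschitz in $a$ and $v$. The variance of $\mathbb E_xJ(f_0(x),q_1,v)$ is therefore at most $C\,\mathbb E|k_0(x,x')|$, which tends to zero by (H2). Its mean tends to $J(v)$. This proves (2) for $\alpha=1$.

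For general $\alpha$, apply this result with $n$ in place of $N$. Then $\psi(\gamma)$ becomes $\psi(\alpha\gamma)/\alpha$, and $\mathcal E$ becomes $\mathcal E/\alpha$.

**Uniqueness and part (a).** The concave function $\Psi$ is differentiable outside a countable set. At a point of differentiability, all minimizers have the same value of $J$, and hence of $\mathcal E$. The function $\mathcal E$ is convex, vanishes at $q_1$ and is positive below $q_1$. It is thus strictly decreasing where finite, so the minimizer is unique.

Conversely, a unique minimizer gives $\Psi'(\alpha)=J(v_*)$, by compactness and lower semicontinuity. The divergence in (a) equals $I_{n+1}-I_n$, which is nonincreasing in $n$. It therefore converges to $\Psi'(\alpha)$.

**Part (b).** Add $\lfloor bN\rfloor$ samples with labels $\sqrt s\,f(x)+z$, where $z$ is standard Gaussian. The information divided by $N$ then converges to
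$$
\Psi(\alpha,b,s)=\min_v\Big\{\mathcal E(v)+\alpha J(v)+\frac b2\ln(1+sv)\Big\}.
$$
To see this, apply (2) to the likelihood that selects one of the two channels at random and reports its choice. The fluctuations of the sample counts change the information by $O(\sqrt N)$. By uniqueness of $v_*$, as $b\downarrow0$,
$$
\Psi(\alpha,b,s)=\Psi(\alpha)+\tfrac b2\ln(1+sv_*)+o(b).
$$

Let $\mathcal O_b$ be the data together with $\lfloor bN\rfloor$ extra samples at $s=1$. Let $\pi,\omega,v$ be the posterior law, mean and variance of $\theta$. Put $i(s)=I(\theta;\sqrt s\,\theta+z\mid x,\mathcal O_b)$. Increments of information are nonincreasing in the number of samples, so
$$
\liminf_Ni(1)\ge\frac{\Psi(\alpha,2b,1)-\Psi(\alpha,b,1)}b=\tfrac12\ln(1+v_*)+o_b(1).\tag{18}
$$
For $s\le1$, the extra samples can be degraded to signal-to-noise ratio $s$. Therefore
$$
\limsup_Ni(s)\le\frac{\Psi(\alpha,b,s)-\Psi(\alpha)}b\le\frac{sv_*}2 .
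$$
By [18, 22], $i'(0)=\mathbb Ev/2$ and $i''\ge-\mathbb E\theta^4/2$. Letting $s\downarrow0$ gives
$$
\limsup_N\mathbb Ev\le v_*.\tag{19}
$$

We also have the identity
$$
i(1)=\tfrac12\,\mathbb E\ln(1+v)-\mathbb E\,\mathrm{KL}\big(\pi*\mathcal N(0,1)\,\|\,\mathcal N(\omega,v+1)\big).
$$
Let $b_N\to0$ slowly enough that (18) and (19) persist. Since the logarithm is increasing and strictly concave, they force $v\to v_*$ in probability and the divergence to vanish. Characteristic functions and convergence of the variance give $W_2(\pi,\mathcal N(\omega,v_*))\to0$ in probability. As in Appendix B.3, $\omega$ converges in law to $\mathcal N(0,q-v_*)$. Rewriting the limiting law of $(\theta,\omega/v_*)$ gives (3).

**Part (c).** Let $p_b$ and $p_0$ be the predictive probabilities of the label $+1$ with and without the extra samples, where $b=b_N$. The extra samples carry information $o(N)$. The proof of (a) therefore applies with them as well, and
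$$
I(y;\mathcal O_b\mid x,\mathcal O_0)=I(\theta;y|x,\mathcal O_0)-I(\theta;y|x,\mathcal O_b)\to0 .
$$
By Pinsker's inequality, $p_b-p_0\to0$ in probability.

Put $g(\omega)=\mathbb E_zP(1|\omega+\sqrt{v_*}z)$. Part (b) gives $p_b-g(\omega)\to0$ in probability, after approximating $P(1|\cdot)$ in $L^1(\mathcal N(0,L))$ by bounded Lipschitz functions.

Since $q_1>0$ and $\|T\|$ is bounded, $\psi$ is unbounded. So $\mathcal E(0)=\infty$ and $v_*>0$. The function $g$ is then continuous and strictly monotone. As $\omega$ is tight, there is a function $\hat\omega$ of $p_0$ with $\omega-\hat\omega\to0$ in probability.

The posterior without extra samples is $\mathbb E[\pi\,|\,x,\mathcal O_0]$. It therefore approaches $\mathcal N(\hat\omega,v_*)$ in bounded Lipschitz distance. Since $\mathbb E\theta^4$ is bounded, it also does so in $W_2$, in probability. This proves (c). ∎
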